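# Null controllability by a Neumann interface control for a general interface and almost every coefficient ratio in two and three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation in a bounded convex or $C^1$ domain of dimension two or three. Its coefficient takes constant values $\beta^-$ and $\beta^+$ on the two sides of a closed interior interface. The only control is the flux jump, which acts on the whole interface. For every Ahlfors regular interface, and in particular every Lipschitz one, we prove null controllability in every positive time with bounded controls, provided that $\beta^+/\beta^-$ avoids a set of Hausdorff dimension zero. Every steady state of the elliptic Neumann interface control problem can then be reached exactly. The exceptional set depends on the geometry and is not explicit. It cannot be omitted, since it is residual for concentric spheres. The proof rests on a theorem about two parabolic systems with one common control. That theorem also shows that, for almost every ratio of diffusivities, two heat equations in a planar $C^2$ domain can be driven to zero by one Dirichlet control on an arbitrary open part of the boundary.

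**AMS:** 93B05, 93B07, 35K05, 35R05, 49J20.

## 1 Introduction

Heat or mass is often supplied to a composite body through the surface that separates its materials, as with a heating foil in a laminate or evaporation at the surface of a porous medium. The quantity at our disposal is then the jump of the flux across the interface. Zhang, Ito and Li [1] call it a Neumann interface control. They characterize the optimal steady state for a tracking functional and approximate it by immersed finite elements. Related elliptic problems are discretized in [2, 3]. A steady state has to be attained before it can be maintained, so it is natural to ask whether the same actuator can bring the system to that state exactly, from any initial state and in a prescribed time. By linearity this is the question of null controllability.

Controls acting on an open set are well understood. Null controllability in every time was proved by Lebeau and Robbiano [4] and by Fursikov and Imanuvilov [5]. It was extended to convex and $C^1$ domains in [6], and to coefficients that jump across a smooth interface in [7]. Certain control sets of measure zero are also admissible [8]. For the Laplacian in dimension $d$, Hausdorff dimension greater than $d-1$ is enough [9].

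An interface has dimension exactly $d-1$ and may lie in the nodal set of an eigenfunction. In one dimension, Dolecki [10] showed that control from a point depends on the arithmetic of that point and holds for almost every point. Examples in higher dimensions are obtained in [9] by taking products. Castro and Zuazua [11] obtain approximate controllability by letting the control surface oscillate. The closest result for a fixed surface is due to Galkowski and Léautaud [12]. For smooth coefficients they prove null controllability from any interior hypersurface, but with two controls, namely the jump of the flux and the jump of the state.

A similar difficulty arises for parabolic systems with different diffusivities and one boundary control. Their sharp theory is one dimensional and uses the moment method [13], which can be carried over to cylinders [14]. The method needs $\sum_k 1/\lambda_k<\infty$ for the eigenvalues $\lambda_k$, and this fails when $d\ge2$.

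In this paper we fix a general interface in dimension two or three and use the flux jump on the whole interface as the only control. Theorem 4.1 gives null controllability in every time for all ratios $\beta^+/\beta^-$ outside a set of Hausdorff dimension zero. The interface may be analytic or may have corners, and it is not perturbed. We know of no earlier result that covers, for example, an ellipse in a general convex domain when $\beta^+\ne\beta^-$.

The proof has three steps.

1. A solution with a small trace on the interface is close to a pair of Dirichlet solutions on the subdomains whose fluxes almost cancel.
2. Unless the two Dirichlet spectra nearly meet, one pair with cancellation $e^{-N}$ generates a space of such pairs of dimension $N/\log^3N$. A certain determinant is then as small as $\exp(-cN^2/\log^3N)$.
3. The logarithm of this determinant is subharmonic in the coefficient ratio and is bounded from below at an imaginary ratio. It can therefore be that small only for very few real ratios.

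Removing parameters through the subharmonicity of a determinant is familiar from Anderson localization, see [15]. The passage from spectral estimates to controls is the method of [4] in Miller's form [16]. Time derivatives of low frequency traces, which we use throughout, also appear in the boundary observability results of [17].

Section 2 states the model problem. Section 3 reduces it to a spectral estimate for two decoupled problems. Section 4 proves that estimate and the main theorem. Section 5 gives examples, and Section 6 concludes.

## 2 Model problem

### 2.1 Constraint equation

**Assumption 1.** The dimension $d$ is $2$ or $3$, and $\Omega\subset\mathbb R^d$ is a bounded domain that is convex or of class $C^1$. The set $\Omega^-$ is nonempty and open, with closure in $\Omega$. The interface $\Gamma=\partial\Omega^-$ is Ahlfors regular, that is,
$$c\rho^{d-1}\le \mathcal H^{d-1}(\Gamma\cap B(x,\rho))\le C\rho^{d-1},\qquad x\in\Gamma,\quad 0<\rho\le1. \tag{2.1}$$

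Every Lipschitz interface satisfies (2.1), and so does every piecewise $C^1$ Jordan curve. We put $\Omega^+=\Omega\setminus\overline{\Omega^-}$ and let $\beta$ equal the positive constant $\beta^\pm$ in $\Omega^\pm$. For $f,y_0\in L^2(\Omega)$ the state equation is
$$\begin{aligned}
&\partial_ty-\nabla\cdot(\beta\nabla y)=f &&\text{in }(0,T)\times(\Omega\setminus\Gamma),\\
&[y]_\Gamma=0,\quad[\beta\partial_{\mathbf n}y]_\Gamma=u &&\text{on }(0,T)\times\Gamma,\\
&y=0\ \text{ on }(0,T)\times\partial\Omega, &&y(0)=y_0 .
\end{aligned}\tag{2.2}$$
The normal $\mathbf n$ points into $\Omega^+$, and a jump is the inner value minus the outer value. We understand (2.2) in the weak sense
$$(\partial_ty,v)+a(y,v)=(f,v)+\langle u,v\rangle,\qquad v\in H_0^1(\Omega),$$
where $a(y,v)=\int_\Omega\beta\nabla y\cdot\nabla v\,dx$ and $\langle u,v\rangle=\int_\Gamma uv\,d\mathcal H^{d-1}$. The upper bound in (2.1) makes the trace $H_0^1(\Omega)\to L^2(\Gamma)$ bounded [18, Section 1.4]. Hence each $u\in L^2((0,T)\times\Gamma)$ gives a unique solution in $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$.

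We write $A$ for the self-adjoint operator of the form $a$, and also for its extension $H_0^1(\Omega)\to H^{-1}(\Omega)$.

### 2.2 Cost functional

Let $\bar u\in L^2(\Gamma)$, and let $\bar y\in H_0^1(\Omega)$ be the corresponding steady state,
$$a(\bar y,v)=(f,v)+\langle\bar u,v\rangle,\qquad v\in H_0^1(\Omega).$$
For example, $(\bar y,\bar u)$ may be the optimal pair of [1].

**Problem (P).** Minimize
$$J(u)=\|u-\bar u\|_{L^\infty((0,T)\times\Gamma)}$$
subject to (2.2) and the terminal constraint $y(T)=\bar y$.

The case $f=0$, $\bar u=0$ is the null control problem. The difficulty is to show that any feasible control exists.

### 2.3 Adjoint system

**Lemma 2.1.** *Suppose that*
$$\|e^{-TA}\varphi\|_{L^2(\Omega)}\le K_T\int_0^T\|e^{-tA}\varphi\|_{L^1(\Gamma)}\,dt,\qquad\varphi\in L^2(\Omega). \tag{2.3}$$
*Then* (P) *has a solution $u^*$, and $J(u^*)\le K_T\|y_0-\bar y\|_{L^2(\Omega)}$.*

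*Proof.* For the adjoint state $p(t)=e^{-(T-t)A}\varphi$ we have
$$(y(T)-\bar y,\varphi)=(y_0-\bar y,p(0))+\int_0^T\langle u-\bar u,p\rangle\,dt .$$
By (2.3), the map $p|_{(0,T)\times\Gamma}\mapsto-(y_0-\bar y,p(0))$ is well defined on a subspace of $L^1((0,T)\times\Gamma)$ and has norm at most $K_T\|y_0-\bar y\|$. A Hahn–Banach extension is a function $u-\bar u\in L^\infty$ with the same bound, and it gives $y(T)=\bar y$. A minimizer exists by weak-$*$ compactness. ∎

**Remark 1.** After a change of the time unit we may assume that $\beta^-=1$ and $\beta^+=b$, where $b$ is the original ratio $\beta^+/\beta^-$. We do so in all proofs.

## 3 Spectral approximation

### 3.1 Low frequency spaces

An *observation pair* $(L,F)$ consists of a positive definite self-adjoint operator $L$ with compact resolvent on a complex Hilbert space, and a linear map $F$ from $D(L)$ to a Banach space with $\|Fv\|\le C\|Lv\|$. Let $E_\lambda=E_\lambda(L)$ be the span of the eigenvectors with eigenvalues at most $\lambda$, and let $\Pi_\lambda$ be the orthogonal projection onto it. Let $E^\sharp_\lambda(L)$ be the span of those with eigenvalues in $(\kappa\lambda,\lambda]$, where $\kappa=2^{-20}$.

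For $v\in E_\lambda$ we define the seminorm
$$[v]_\lambda=\sup_{j\ge0}\,(2\lambda)^{-j}\|FL^jv\| .$$
Its $j$-th term is at most $C\lambda2^{-j}\|v\|$, so $[v]_\lambda\le C\lambda\|v\|$. For an entire function $p(z)=\sum_kp_kz^k$, the definition gives
$$[p(L)v]_\lambda\le\Big(\sum_k|p_k|(2\lambda)^k\Big)[v]_\lambda . \tag{3.1}$$
Let $1/2\le\sigma<1$. We say that the pair has *property* $(S_\sigma)$ if
$$\|v\|\le e^{C\lambda^\sigma}[v]_\lambda\qquad\text{for all }\lambda\ge1,\ v\in E_\lambda .$$
The positive constants $c$ and $C$ may change from line to line and never depend on $\lambda$.

**Lemma 3.1.** *If $(L,F)$ has $(S_\sigma)$, then for complex $\zeta$ with $|\zeta|=1$, $\lambda\ge1$ and $v\in E_\lambda$,*
$$\|v\|\le e^{C\lambda^\sigma}\int_0^{\lambda^{\sigma-1}}\|Fe^{\zeta tL}v\|\,dt .$$

*Proof.* Let $\|v\|=1$ and $N=\lambda^\sigma$. Put $H(z)=F\exp(\zeta zNL/\lambda)v$ and $\delta=\int_0^1\|H(t)\|\,dt$. It suffices to prove $\delta\ge e^{-CN}$.

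We have $\|H\|\le e^{CN}$ for $|z|\le3$, and hence $\|H'\|\le e^{CN}$ on $[0,1]$. It follows that $\|H\|\le e^{CN}\delta^{1/2}$ on $[0,1]$. Apply the two-constants theorem to $\log\|H\|$ in the disc $|z|<3$ slit along $[0,1]$. It gives $\|H\|\le e^{CN}\delta^{c}$ for $|z|\le1$. By Cauchy's inequalities,
$$(2\lambda)^{-j}\|FL^jv\|\le j!\,(2N)^{-j}e^{CN}\delta^{c}.$$
Since $[v]_\lambda\ge e^{-CN}$ and its $j$-th term is at most $C\lambda2^{-j}$, the supremum is attained at some $j\le CN$. For such $j$ we have $j!(2N)^{-j}\le e^{CN}$, and the claim follows. ∎

**Lemma 3.2.** *If $(L,F)$ has $(S_\sigma)$ and $q=\sigma/(1-\sigma)$, then for all $T>0$ and all $v$,*
$$\|e^{-TL}v\|\le C\exp(CT^{-q})\int_0^T\|Fe^{-tL}v\|\,dt .$$

*Proof.* We follow [16] and may assume $T\le1$. Write $v(t)=e^{-tL}v$. For $\tau\le1$ and a constant $K\ge2$, define $\lambda$ by $\lambda^{\sigma-1}=\tau/K$. Then $N=\lambda^\sigma=(K/\tau)^q$ and $\lambda\tau=KN$.

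Apply Lemma 3.1 with $\zeta=-1$ to $\Pi_\lambda v(\tau/2)$. The remaining part satisfies $\|L(1-\Pi_\lambda)v(t)\|\le\lambda e^{-KN/2}\|v\|$ for $t\ge\tau/2$. Therefore
$$\|v(\tau)\|\le e^{C_1N}\Big(\int_0^\tau\|Fv(t)\|\,dt+e^{(C_2-K/2)N}\|v\|\Big),$$
with $C_1,C_2\ge1$ independent of $K$. Choose $K=2(C_2+2^qC_1)$ and put $\chi(\tau)=\exp(-C_1(K/\tau)^q)$. After a time shift the inequality reads
$$\chi(\tau)\|v(2\tau)\|-\chi(\tau/2)\|v(\tau)\|\le\int_\tau^{2\tau}\|Fv(t)\|\,dt .$$
Summation over $\tau=2^{-k}T$, $k\ge1$, gives $\chi(T/2)\|v(T)\|\le\int_0^T\|Fv(t)\|\,dt$. ∎

The next lemma compares the low frequency spaces of two different operators. We write $\|v\|_1=\|L^{1/2}v\|$ and denote the dual norm by $\|\cdot\|_{-1}$.

**Lemma 3.3.** *Let $(V_j)_{j\ge0}$ be bounded in $D(L^{1/2})$ and satisfy $\|LV_j-2\lambda V_{j+1}\|_{-1}\le\delta$ for all $j$. Then $w=\Pi_{4\lambda}V_0$ satisfies*
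$$\|L^jw-(2\lambda)^jV_j\|_1\le4(4\lambda)^j\delta,\qquad j\ge0 .$$

*Proof.* Put $\Pi=\Pi_{4\lambda}$ and $e_j=LV_j-2\lambda V_{j+1}$. We have
$$\|(1-\Pi)V_j\|_1=\|(1-\Pi)LV_j\|_{-1}\le\tfrac12\|(1-\Pi)V_{j+1}\|_1+\delta .$$
Since the sequence is bounded, $\|(1-\Pi)V_j\|_1\le2\delta$ for all $j$. By induction,
$$L^jw-(2\lambda)^j\Pi V_j=\sum_{k<j}(2\lambda)^kL^{j-1-k}\Pi e_k .$$
The norm $\|\cdot\|_1$ of this sum is at most $\sum_{k<j}(2\lambda)^k(4\lambda)^{j-k}\delta\le2(4\lambda)^j\delta$. ∎

### 3.2 Decoupling of the interface problem

We use the following result of Apraiz, Escauriaza, Wang and Zhang [6, Theorem 3 and Remark 6]. Let $\Omega$ be a bounded convex or $C^1$ domain, $L_\Omega$ its Dirichlet Laplacian, and $\omega\subset\Omega$ a nonempty open set. Then
$$\|w\|_{L^2(\Omega)}\le e^{C\sqrt\lambda}\|w\|_{L^2(\omega)},\qquad\lambda\ge1,\quad w\in E_\lambda(L_\Omega). \tag{3.2}$$

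For a nonempty open set $G\subset\Omega$, let $L_G$ be its Dirichlet Laplacian. We extend functions on $G$ by zero and define the flux of $v\in D(L_G)$ by
$$F_Gv=-\Delta v-L_Gv\in H^{-1}(\Omega).$$
This distribution is supported on $\partial G$, and $(L_G,F_G)$ is an observation pair.

**Lemma 3.4.** *Suppose that $\Omega\setminus\overline G\neq\emptyset$.*

(i) *$\dim E_\lambda(L_G)\le C\lambda^{d/2}$.*

(ii) *The pair $(L_G,F_G)$ has $(S_{1/2})$.*

(iii) *If $\overline G\subset\Omega$, there is $\ell_0\ge1$ such that for all large $\lambda$ the pair $(L,F)=(L_G,F_G)$ satisfies*
$$\|v\|^2\le C\lambda^{11}\int_0^{\ell_0/\sqrt\lambda}\|Fe^{itL}v\|^2\,dt,\qquad v\in E^\sharp_\lambda(L). \tag{3.3}$$

*Proof.* Part (i) follows by comparison with a cube that contains $G$.

For (ii), let $v\in E_\lambda(L_G)$ and $V_j=(2\lambda)^{-j}L_G^jv$. Then $L_\Omega V_j-2\lambda V_{j+1}=F_GV_j$. Lemma 3.3 gives $w\in E_{4\lambda}(L_\Omega)$ with $\|w-v\|\le C[v]_\lambda$. Since $v=0$ on $\omega=\Omega\setminus\overline G$, estimate (3.2) gives $\|w\|\le e^{C\sqrt\lambda}[v]_\lambda$, and (ii) follows.

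For (iii), let $G\subset B(0,\rho)$ with $\rho\ge1$. Put $\ell_0=4\rho/\sqrt\kappa$ and $\ell=\ell_0/\sqrt\lambda$. Let $\|v\|=1$ and $v(t)=e^{itL}v$, and suppose that $\|Fv(t)\|\le\lambda^{-3}$ on $[0,\ell]$. Since $\partial G$ is compact in $\Omega$, the same bound holds in $H^{-1}(\mathbb R^d)$ up to a constant.

In $\mathbb R^d$ we have $(\partial_t+i\Delta)v=-iFv$. The operator $x-2it\nabla$ commutes with $\partial_t+i\Delta$, and
$$\|(x-2it\nabla)Fv(t)\|_{H^{-2}(\mathbb R^d)}\le C\lambda^{-3}.$$
Let $\mathcal P$ be the Fourier projection onto $|\xi|\le\lambda$. Duhamel's formula for $\mathcal P(x-2it\nabla)v(t)$, together with $\|xv(t)\|\le\rho$, gives
$$2\ell\,\|\mathcal P\nabla v(\ell)\|\le2\rho+C\lambda^{-1}. \tag{3.4}$$
On the other hand, $z=v(\ell)$ satisfies $(Lz,z)\ge\kappa\lambda$, $\|Lz\|\le\lambda$ and $\|(1-\mathcal P)z\|\le\lambda^{-1}\|\nabla z\|\le\lambda^{-1/2}$. Hence, for large $\lambda$,
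$$\|\mathcal P\nabla z\|^2=(Lz+Fz,\mathcal Pz)\ge\kappa\lambda-\sqrt\lambda-C\ge\kappa\lambda/4 .$$
The left side of (3.4) is then at least $4\rho$, which is a contradiction.

Thus $\|Fv(t)\|>\lambda^{-3}$ at some $t\in[0,\ell]$. Since $\|\partial_tFv\|\le C\lambda^2$, we have $\|Fv(t)\|\ge\lambda^{-3}/2$ on a subinterval of length $c\lambda^{-5}$. This proves (3.3). ∎

Write $(L_\pm,F_\pm)$ for the pairs with $G=\Omega^\pm$. On $L^2(\Omega)=L^2(\Omega^-)\oplus L^2(\Omega^+)$ define
$$L_b=L_-\oplus bL_+,\qquad F_b(v^-,v^+)=F_-v^-+bF_+v^+ . \tag{3.5}$$
The form of $L_b$ is the restriction of $a$ to $H_0^1(\Omega\setminus\Gamma)$, and
$$F_bv=Av-L_bv\quad\text{in }H^{-1}(\Omega),\qquad v\in D(L_b). \tag{3.6}$$

**Lemma 3.5.** *If $(L_b,F_b)$ has $(S_\sigma)$, then so does the pair formed by $A$ and the trace into $L^1(\Gamma)$.*

*Proof.* It suffices to consider a real $\varphi\in E_\lambda(A)$ with $\|\varphi\|=1$. Put $\Phi_j=(2\lambda)^{-j}A^j\varphi$ and let $\delta>\sup_j\|\Phi_j\|_{L^1(\Gamma)}$. We must show that $\delta\ge e^{-C\lambda^\sigma}$.

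Since $d\le3$ and $\|A\Phi_j\|\le\lambda$, the De Giorgi–Nash estimate [19, Theorem 8.24] bounds $\Phi_j$ by $C\lambda$ in $C^{0,\alpha}$ near $\Gamma$, for some $\alpha>0$. If $|\Phi_j(x)|=s$ at a point $x\in\Gamma$, then $|\Phi_j|\ge s/2$ in a ball of radius $c(s/\lambda)^{1/\alpha}$ about $x$. The lower bound in (2.1) therefore gives
$$|\Phi_j|\le\delta_1:=C\lambda\,\delta^{\alpha/(\alpha+d-1)}\quad\text{on }\Gamma .$$

Let $\Psi_j$ be the truncation of $\Phi_j$ to $[-2\delta_1,2\delta_1]$, and put $V_j=\Phi_j-\Psi_j$. Then $V_j$ vanishes near $\Gamma$, so it belongs to $H_0^1(\Omega\setminus\Gamma)$. Moreover,
$$a(\Psi_j,\Psi_j)=a(\Phi_j,\Psi_j)=(A\Phi_j,\Psi_j)\le C\lambda\delta_1 .$$
Thus $\|V_j-\Phi_j\|_{H^1}\le\varepsilon:=C(\lambda\delta_1)^{1/2}$.

Since $A\Phi_j=2\lambda\Phi_{j+1}$, Lemma 3.3 applies to $L_b$ and $(V_j)$ with error $C\lambda\varepsilon$. It gives $w\in E_{4\lambda}(L_b)$ with
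$$\|L_b^jw-A^j\varphi\|_{H^1}\le C(4\lambda)^j\lambda\varepsilon,\qquad j\ge0 .$$
By (3.6),
$$F_bL_b^jw=A(L_b^jw-A^j\varphi)+(A^{j+1}\varphi-L_b^{j+1}w),$$
so $[w]_{4\lambda}\le C\lambda^2\varepsilon$. The hypothesis gives $1\le\|w\|+C\lambda\varepsilon\le e^{C\lambda^\sigma}\varepsilon$. Hence $\delta\ge e^{-C\lambda^\sigma}$. ∎

## 4 A Priori Estimates

From now on we take
$$(\sigma,q)=(4/5,\,4)\ \text{ if }d=2,\qquad(\sigma,q)=(19/20,\,19)\ \text{ if }d=3 .$$
In both cases $q=\sigma/(1-\sigma)$. Our main result is the following.

**Theorem 4.1.** *Let Assumption 1 hold. There is a set $\mathcal E\subset(0,\infty)$ of Hausdorff dimension zero, depending only on $\Omega$ and $\Omega^-$, with the following property. If $\beta^+/\beta^-\notin\mathcal E$, then Problem* (P) *has a solution $u^*$ for every $T>0$, every $f,y_0\in L^2(\Omega)$ and every $\bar u\in L^2(\Gamma)$. Moreover,*
$$\|u^*-\bar u\|_{L^\infty((0,T)\times\Gamma)}\le C\exp(CT^{-q})\,\|y_0-\bar y\|_{L^2(\Omega)},$$
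*where $C$ depends only on $\Omega$, $\Omega^-$ and $\beta^\pm$.*

We derive it from a statement about abstract observation pairs.

**Assumption 2.** Let $d\in\{2,3\}$. The observation pairs $(L_-,F_-)$ and $(L_+,F_+)$ take their values in the same Hilbert space $U$. Both have $(S_{1/2})$, and $\dim E_\lambda(L_\pm)\le C\lambda^{d/2}$. If $d=3$, the pair $(L_-,F_-)$ also satisfies (3.3) for large $\lambda$.

**Theorem 4.2.** *Under Assumption 2, the pair $(L_b,F_b)$ defined by (3.5) has $(S_\sigma)$ for all $b>0$ outside a set of Hausdorff dimension zero.*

Four lemmas prepare the proof. Fix $R\ge2$ and $I=[1/R,R]$. In these lemmas $\lambda$ is large, and all constants are uniform for $b\in I$. Put $Q=\lambda^{1/2}$ if $d=2$ and $Q=\lambda^{11/40}$ if $d=3$, and set
$$N=\lambda^\sigma,\qquad r=\lfloor N/\log^3\lambda\rfloor,\qquad\varepsilon_\lambda=e^{-\log^2\lambda},\qquad P=\lambda^{d/2+1/4}Q^{1/2}.$$
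In both dimensions,
$$\sqrt\lambda=o(N),\qquad\lambda/N\le\lambda^{3/4}N^{-1/2}\le Q\le\sqrt\lambda,\qquad N^2/P\ge\lambda^{1/80}. \tag{4.1}$$

Lemma 3.1 gives
$$\|w\|\le e^{C\sqrt\lambda}\int_0^{1/\sqrt\lambda}\|F_\pm e^{itL_\pm}w\|\,dt,\qquad w\in E_{R\lambda}(L_\pm). \tag{4.2}$$
For $v=(v^-,v^+)\in E_\lambda(L_b)$, inequality (3.1) gives
$$\|F_-e^{itL_-}v^-+bF_+e^{ibtL_+}v^+\|\le e^{2\lambda|t|}[v]_\lambda . \tag{4.3}$$
Here and below the seminorm is that of $(L_b,F_b)$. Together, (4.2) and (4.3) imply
$$\|v^\pm\|\le e^{C\sqrt\lambda}\big(\|v^\mp\|+[v]_\lambda\big). \tag{4.4}$$

We call $b\in I$ *bad* at level $\lambda$ if some unit vector $v\in E^\sharp_\lambda(L_b)$ has $[v]_\lambda\le e^{-N}$. We call it *resonant* if an eigenvalue of $L_-$ and an eigenvalue of $bL_+$, both at most $\lambda$, differ by less than $\varepsilon_\lambda$.

Let $Y$ be the span of the eigenvectors of $L_+$ with eigenvalues in $[\kappa\lambda/R,R\lambda]$. It does not depend on $b$, and it contains the second component of every element of $E_\lambda^\sharp(L_b)$. Its dimension $n$ is at most $C\lambda^{d/2}$. We may assume that $Y$ and $E^\sharp_\lambda(L_-)$ are nonzero, since otherwise (4.4) shows that no $b$ is bad.

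**Lemma 4.3.** *Let $b$ be bad and not resonant. There is a subspace $Y_b\subset Y$ of dimension $r+1$ such that each $w\in Y_b$ is the second component of some $v'\in E_\lambda^\sharp(L_b)$ with*
$$[v']_\lambda\le e^{-N/2}\|w\| .$$

*Proof.* Take a unit vector $v\in E^\sharp_\lambda(L_b)$ with $[v]_\lambda\le e^{-N}$. By (4.4), $\|v^-\|\ge e^{-C\sqrt\lambda}$.

Up to a scalar, every nonzero polynomial of degree at most $r$ has the form
$$p(z)=\prod_k\frac{z-z_k}{2\lambda+|z_k|}.$$
By (3.1), none of these factors, evaluated at $L_b$, increases the seminorm. Also, the $k$-th factor has modulus at least $\varepsilon_\lambda/(7\lambda)$ at each $z\in[0,\lambda]$ with $|z-z_k|\ge\varepsilon_\lambda/2$.

Write $p=p_1p_2$, where $p_1$ collects the factors whose roots lie within $\varepsilon_\lambda/2$ of an eigenvalue of $L_-$ in $[0,\lambda]$. Put $\delta=(\varepsilon_\lambda/(7\lambda))^r$, so that $\delta=e^{-o(N)}$. On the eigenvalues of $L_-$ in $[0,\lambda]$ we have $|p_2|\ge\delta$. Because $b$ is not resonant, we have $|p_1|\ge\delta$ on the eigenvalues of $bL_+$ in $[0,\lambda]$.

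Now apply (4.4) to $p_2(L_b)v$:
$$\delta\|v^-\|\le\|p_2(L_-)v^-\|\le e^{C\sqrt\lambda}\big(\delta^{-1}\|p(bL_+)v^+\|+e^{-N}\big).$$
It follows that $\|p(bL_+)v^+\|\ge e^{-N/2}$, while $[p(L_b)v]_\lambda\le e^{-N}$. In particular the linear map $p\mapsto p(bL_+)v^+$ is injective on polynomials of degree at most $r$. We take its range as $Y_b$, with $v'=p(L_b)v$. ∎

We next construct a filter that reproduces the observations of the first system. Let $\ell=\ell_0/\sqrt\lambda$, with $\ell_0=1$ if $d=2$. In the following formulas $F_-$ is restricted to the finite dimensional space $E^\sharp_\lambda(L_-)$. For a delay $g>0$ define
$$\mathcal G=\int_0^\ell e^{-isL_-}F_-^*F_-e^{isL_-}\,ds,\qquad k(s)=F_-e^{-igL_-}\mathcal G^{-1}e^{-isL_-}F_-^* .$$
By (4.2) if $d=2$, and by (3.3) if $d=3$, we have $\|\mathcal G^{-1}\|\le e^{CQ}$. Hence $\|k(s)\|\le e^{CQ}$, with $C$ independent of $g$. Direct substitution shows that every function $\phi(t)=F_-e^{itL_-}v^-$ with $v^-\in E^\sharp_\lambda(L_-)$ satisfies
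$$\phi(t)=\int_0^\ell k(s)\,\phi(t+g+s)\,ds . \tag{4.5}$$

We measure the observations of the second system with a Gaussian weight. Let $\eta=\lambda/\sqrt N$ and $\mathcal W=L^2(\mathbb R,e^{-\eta^2t^2}dt;U)$. For $w\in Y$ put
$$h_w(t)=F_+e^{itL_+}w,\qquad\|w\|_*=\|h_w\|_{\mathcal W}.$$
The weight is at least $e^{-\sqrt\lambda}$ on $[0,1/\sqrt\lambda]$. By (4.2) we can therefore fix $m=C_0\sqrt\lambda$ such that
$$e^{-m}\|w\|\le\|w\|_*\le e^m\|w\|,\qquad\|k(s)\|\le e^m . \tag{4.6}$$
We now choose $g=4Rm/(\kappa\lambda)$, which is a constant multiple of $1/\sqrt\lambda$. With this choice,
$$\|e^{-sL_+}w\|_*\le e^{-2m}\|w\|_*,\qquad s\ge g,\quad w\in Y. \tag{4.7}$$
We write $s_-=\max(-s,0)$.

**Lemma 4.4.** *For each $C_1$ there is $C$ such that, if $|\operatorname{Re}z|\le C_1/\sqrt\lambda$ and $w\in Y$, then*
$$\|e^{izL_+}w\|_*\le\exp\big(CQ+C\lambda(\operatorname{Im}z)_-\big)\|w\|_* .$$

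*Proof.* It suffices to treat real and imaginary $z$ separately, with $\|w\|_*=1$.

For real $s$ the function
$$\psi_1(s)=\eta^2s^2+\log\|e^{isL_+}w\|_*^2=\log\int e^{-\eta^2t^2+2\eta^2st}\|h_w(t)\|^2\,dt$$
is convex and vanishes at $0$. By (4.6), $\psi_1(\pm s_1)\le5m$ for $s_1=\sqrt m/\eta$. By (4.1), $s_1\ge C_1/\sqrt\lambda$ for large $\lambda$. Convexity now gives, for $|s|\le C_1/\sqrt\lambda$,
$$\psi_1(s)\le5|s|\eta\sqrt m\le C\lambda^{3/4}N^{-1/2}\le CQ .$$

For imaginary $z$, consider the entire map
$$\zeta\mapsto e^{-\eta^2(\cdot+\zeta)^2/2}\,h_w(\cdot+\zeta)\in L^2(\mathbb R;U).$$
Its norm depends only on $s=\operatorname{Im}\zeta$ and equals $e^{\eta^2s^2/2}\|e^{-sL_+}w\|_*$. By the three lines theorem, the logarithm $\psi_2(s)$ of this norm is convex. We have $\psi_2(0)=0$ and $\eta^2g^2\le C\lambda/N\le CQ$. By (4.7) and (4.6),
$$\psi_2(g)\le CQ,\qquad\psi_2(-g)\le CQ+2m+R\lambda g\le C\lambda g .$$
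Convexity proves the assertion for $|s|\le g$. For $s\ge g$ it follows from (4.7). For $s\le-g$ it follows from $\|e^{-sL_+}w\|_*\le e^{2m+R\lambda|s|}\le e^{C\lambda|s|}$. ∎

For complex $b$ we define $M(b):(Y,\|\cdot\|_*)\to\mathcal W$ by
$$(M(b)w)(t)=h_w(t)-\int_0^\ell k(s)\,h_w\big(t+b(g+s)\big)\,ds .$$
This is an entire function of $b$.

**Lemma 4.5.** *The operators $M(b)$ have the following properties.*

(i) *$\|M(b)\|\le\exp\big(CQ+C\sqrt\lambda\,(\operatorname{Im}b)_-\big)$ for $|b|\le20R$.*

(ii) *$\|M(i)w\|_{\mathcal W}\ge\frac12\|w\|_*$ for all $w\in Y$.*

(iii) *If $b\in I$ is bad and not resonant, then $\|M(b)w\|_{\mathcal W}\le e^{-cN}\|w\|_*$ for all $w\in Y_b$.*

*Proof.* We have $\|h_w(\cdot+z)\|_{\mathcal W}=\|e^{izL_+}w\|_*$ and $g+\ell\le C/\sqrt\lambda$. Thus (i) follows from Lemma 4.4 and $\|k(s)\|\le e^{CQ}$. At $b=i$, estimates (4.6) and (4.7) bound the integral term by $\ell e^{-m}\|w\|_*$, which proves (ii).

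For (iii), take $v'$ as in Lemma 4.3 and put $H(t)=F_be^{itL_b}v'$. Then $H(t)=\phi(t)+b\,h_w(bt)$, where $\phi$ satisfies (4.5). Consequently
$$b\,(M(b)w)(bt)=H(t)-\int_0^\ell k(s)H(t+g+s)\,ds .$$
We estimate the right side by (4.3). We also have the bound $\|h_w(t)\|\le C\lambda\|w\|$ for real $t$. These two estimates give
$$\|(M(b)w)(t)\|\le e^{C\sqrt\lambda}\min\{1,\,e^{2R\lambda|t|-N/2}\}\,\|w\| .$$
For $|t|\le N/(8R\lambda)$ the minimum is at most $e^{-N/4}$. The integral of the weight over the remaining $t$ is at most $e^{-cN}$, because $\eta^2(N/\lambda)^2=N$. Now (iii) follows from (4.6) and $\sqrt\lambda=o(N)$. ∎

**Lemma 4.6.** *The bad values at level $\lambda$ can be covered by at most $\lambda^C$ intervals of length $C\varepsilon_\lambda$.*

*Proof.* A resonant value lies within $C\varepsilon_\lambda$ of one of at most $C\lambda^d$ ratios of eigenvalues. It remains to cover the bad values that are not resonant.

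Take an orthonormal basis $w_1,\dots,w_n$ of $(Y,\|\cdot\|_*)$ and put
$$\Theta(b)=M(b)w_1\wedge\dots\wedge M(b)w_n,\qquad D(b)=\|\Theta(b)\| .$$
Then $D(b)$ is the product of the singular values of $M(b)$. Since $\Theta$ is entire with values in a Hilbert space, $\log D$ is subharmonic. Lemma 4.5 gives
$$\log D(b)\le Cn\big(Q+\sqrt\lambda\,(\operatorname{Im}b)_-\big)\ \text{ for }|b|\le20R,\qquad\log D(i)\ge-n . \tag{4.8}$$
If $b$ is bad and not resonant, then at least $r+1$ singular values are at most $e^{-cN}$. Since $nQ\le CP=o(Nr)$, such a value satisfies
$$\log D(b)\le-cNr . \tag{4.9}$$

Let $\vartheta=(Q/\sqrt\lambda)^{1/2}\le1$, and cover $I$ by at most $C/\vartheta$ closed intervals $I'\subset I$ of length $\vartheta$. Fix one of them. In the half-disc $\{|b|<2R,\ \operatorname{Im}b>0\}$, its harmonic measure at $i$ is at least $c\vartheta$. By (4.8) and the two-constants theorem, some $b_0\in I'$ satisfies
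$$\log D(b_0)\ge-CnQ/\vartheta\ge-CP .$$
By (4.8) again, $\log D\le Cn(Q+\vartheta\sqrt\lambda)\le CP$ in the disc $|b-b_0|\le10\vartheta$.

The scalar entire function $\Xi(b)=(\Theta(b),\Theta(b_0))/D(b_0)^2$ therefore satisfies $\Xi(b_0)=1$ and $|\Xi|\le D/D(b_0)\le e^{CP}$ in that disc. By Jensen's formula, its zeros $b_1,\dots,b_J$ in $|b-b_0|\le3\vartheta$, counted with multiplicity, number $J\le CP$.

Divide $\Xi$ by $\prod_{l=1}^J((b-b_l)/\vartheta)$. The quotient has no zeros in $|b-b_0|\le3\vartheta$. Its modulus is at most $e^{CP}$ there by the maximum principle in the larger disc, and it is at least $3^{-J}$ at $b_0$. Harnack's inequality gives
$$|\Xi(b)|\ge e^{-CP}\prod_{l=1}^J\frac{|b-b_l|}{\vartheta},\qquad|b-b_0|\le\vartheta .$$
We compare this with (4.9). Every bad value in $I'$ that is not resonant lies within $\exp(-cNr/P)$ of one of the points $b_1,\dots,b_J$. By (4.1), $Nr/P\ge c\lambda^{1/80}/\log^3\lambda$, so this distance is less than $\varepsilon_\lambda$. ∎

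*Proof of Theorem 4.2.* For each $s>0$, the sum of $\lambda^C\varepsilon_\lambda^s$ over $\lambda=2^k$, $k\ge1$, is finite. By Lemma 4.6, the values in $I$ that are bad at infinitely many dyadic levels form a set of Hausdorff dimension zero. Let $\mathcal E$ be the union of these sets over integers $R\ge2$, together with the countably many ratios of an eigenvalue of $L_-$ to an eigenvalue of $L_+$. Then $\mathcal E$ has dimension zero.

Fix $b\notin\mathcal E$. For all large dyadic $\lambda$,
$$\|v\|\le e^{\lambda^\sigma}[v]_\lambda,\qquad v\in E^\sharp_\lambda(L_b). \tag{4.10}$$
We must pass from $E_\lambda^\sharp$ to $E_\lambda$. Let $\Lambda(\lambda)$ be the least number $\Lambda\ge1$ such that $\|v\|\le\Lambda[v]_\lambda$ on $E_\lambda(L_b)$.

This number is finite. Indeed, if $[v]_\lambda=0$, a Vandermonde argument shows that $F_b$ annihilates each eigencomponent of $v$. The spectra of $L_-$ and $bL_+$ are disjoint, so each eigencomponent belongs to just one of the two systems. It then vanishes by $(S_{1/2})$.

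Put $\theta=2^{-10}$, so that $\kappa=\theta^2$. Split $v\in E_\lambda$ as $v=v_1+v_2$ with $v_1=\Pi_{\theta\lambda}v$. The quantity $\|F_bL_b^jv_1\|$ is bounded both by $(2\lambda)^j[v_1]_\lambda$ and by $C\lambda(\theta\lambda)^j\|v_1\|$. Their geometric mean with weights $1/11$ and $10/11$ gives
$$[v_1]_{\theta\lambda}\le[v_1]_\lambda^{1/11}(C\lambda\|v_1\|)^{10/11}.$$
Therefore
$$\|v_1\|\le C\lambda^{10}\Lambda(\theta\lambda)^{11}\big([v]_\lambda+\lambda\|v_2\|\big). \tag{4.11}$$

To estimate $v_2$, consider $(L_b/\lambda)^jv$ for an integer $j\ge0$. Its seminorm is at most $2^j[v]_\lambda$. Its component in $E_{\kappa\lambda}$ has norm at most $\theta^{2j}\|v\|$, and its component in $E_\lambda^\sharp$ has norm at least $\theta^j\|v_2\|$. Applying (4.10) to the latter component, we get
$$\|v_2\|\le e^{\lambda^\sigma}\big(2^{11j}[v]_\lambda+C\lambda2^{-10j}\|v\|\big).$$
Together with (4.11), this gives
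$$\|v\|\le Z\big(2^{11j}[v]_\lambda+2^{-10j}\|v\|\big),\qquad Z=C\lambda^{12}e^{\lambda^\sigma}\Lambda(\theta\lambda)^{11}.$$
We choose the least $j$ with $2^{10j}\ge2Z$ and obtain $\Lambda(\lambda)\le CZ^3$. Hence
$$\log\Lambda(\lambda)\le33\log\Lambda(\theta\lambda)+C\lambda^\sigma$$
for all large dyadic $\lambda$. Since $33\,\theta^\sigma\le33/256<1$, the quantity $\lambda^{-\sigma}\log\Lambda(\lambda)$ is bounded over dyadic $\lambda\ge1$. For other $\lambda$ we use the next dyadic number $\lambda'$ and the inequality $[v]_{\lambda'}\le[v]_\lambda$. This proves $(S_\sigma)$. ∎

*Proof of Theorem 4.1.* By Lemma 3.4, the pairs of $\Omega^-$ and $\Omega^+$ satisfy Assumption 2 with $U=H^{-1}(\Omega)$. Let $\mathcal E$ be the exceptional set of Theorem 4.2, and let $b\notin\mathcal E$. By Lemma 3.5, the pair formed by $A$ and the trace has $(S_\sigma)$. Lemma 3.2 then gives (2.3) with $K_T=C\exp(CT^{-q})$, and Lemma 2.1 completes the proof. ∎

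**Remark 2.** Pointwise constraints $u_a\le u\le u_b$, as in [1], can be respected if $u_a+\epsilon\le\bar u\le u_b-\epsilon$ for some $\epsilon>0$ and $T$ is large enough in terms of the data. We use $u=\bar u$ until time $T-1$, so that $y-\bar y$ decays exponentially. We then apply Theorem 4.1 on $(T-1,T)$.

## 5 Examples

**Case 1.** Theorem 4.1 applies to every ellipse or simple polygon strictly inside a bounded convex planar domain, and to every ellipsoid strictly inside a bounded convex domain in $\mathbb R^3$. It also applies to the test geometry of [1], which is the square $(-1,1)^2$ with the waterdrop interface
$$\tfrac94(x_1^2+x_2^2)^2-2x_1(x_1^2+x_2^2)+3x_2^2=0 .$$
This curve has a cusp at the origin, but it is piecewise $C^1$ and so satisfies (2.1).

**Case 2.** The exceptional set cannot in general be taken countable, or even meagre.

**Proposition 5.1.** *Let $\Omega=B(0,1)$ and $\Omega^-=B(0,\rho)$ with $0<\rho<1$. For a residual set of ratios $b\in(0,\infty)$, equation (2.2) with $f=0$ is not null controllable in any time, even with controls in $L^2((0,T)\times\Gamma)$.*

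*Proof.* The radial Dirichlet eigenfunctions of $\Omega^-$ and $\Omega^+$ have eigenvalues $\mu_k\sim(k\pi/\rho)^2$ and $\nu_l\sim(l\pi/(1-\rho))^2$. The ratios $\mu_k/\nu_l$ are therefore dense in $(0,\infty)$. The normal derivatives of these eigenfunctions on $\Gamma$ are nonzero constants. If $b=\mu_k/\nu_l$, a nontrivial combination $v$ of the two eigenfunctions has $F_bv=0$. By (3.6), it is an eigenfunction of $A$ that vanishes on $\Gamma$.

For an integer $j\ge1$, let $\mathcal B_j$ be the set of $b$ for which
$$\|e^{-jA}\varphi\|\le j\,\|e^{-tA}\varphi\|_{L^2((0,j)\times\Gamma)}\qquad\text{for all }\varphi\in L^2(\Omega).$$
By the energy estimate, both sides depend continuously on $b$ for fixed $\varphi$. Hence $\mathcal B_j$ is closed. It contains none of the ratios $\mu_k/\nu_l$, so it is nowhere dense. Null controllability is equivalent to final state observability [20, Theorem 11.2.1]. Thus null controllability in some time implies $b\in\bigcup_j\mathcal B_j$, and this union is meagre. ∎

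**Case 3.** Theorem 4.2 also applies to two equations in the same domain.

**Corollary 5.2.** *Let $G\subset\mathbb R^d$ be a bounded $C^2$ domain. If $d=2$, let $\gamma$ be any nonempty open subset of $\partial G$. If $d=3$, let $\gamma=\partial G$. For all $b>0$ outside a set of Hausdorff dimension zero, the following holds. For every $T>0$ and $y_0,z_0\in L^2(G)$ there is $u\in L^\infty(0,T;L^2(\gamma))$ such that the transposition solutions of*
$$\partial_ty=\Delta y,\qquad\partial_tz=b\Delta z,\qquad y=z=u\mathbf 1_\gamma\ \text{ on }\partial G,\qquad(y,z)(0)=(y_0,z_0)$$
*both vanish at time $T$.*

*Proof.* Take $L_\pm=L_G$ and $F_\pm v=\partial_{\mathbf n}v|_\gamma\in L^2(\gamma)$. If $d=2$, push $\partial G$ slightly outwards inside $\gamma$ to obtain a $C^2$ domain $\Omega\supset G$ with $\Omega\setminus\overline G\ne\emptyset$ and $\partial G\cap\Omega\subset\gamma$. If $d=3$, let $\Omega$ be a ball containing $\overline G$.

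In both cases Green's formula gives $\|F_Gv\|_{H^{-1}(\Omega)}\le C\|F_\pm v\|$. Lemma 3.4 therefore verifies Assumption 2. Theorem 4.2 and Lemma 3.2 give the observability inequality for $(L_b,F_b)$. The duality identity is
$$\big((y,z)(T),v\big)=\big((y_0,z_0),e^{-TL_b}v\big)-\int_0^T\big(u(t),F_be^{-(T-t)L_b}v\big)_{L^2(\gamma)}\,dt$$
for $v\in H_0^1(G)^2$, and we conclude as in Lemma 2.1. ∎

## 6 Conclusion

In two and three dimensions, a flux jump acting on the whole of an Ahlfors regular interior interface controls the heat equation to any steady state in any positive time, for all coefficient ratios outside a set of Hausdorff dimension zero. Concentric spheres show that an exceptional set is unavoidable in general.

The proof does not decide whether a given ratio, such as $\beta^+=\beta^-$, is exceptional, and we do not claim that the exponent $q$ is optimal. Controls supported on only part of the interface are not covered, because the decoupling in Lemma 3.5 uses the whole trace. The restriction $d\le3$ comes from comparing $N^2$ with the dimension of the spectral space in Lemma 4.6, and higher dimensions appear to need a further idea.
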